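# TWO-SAMPLE FUNCTIONAL LINEAR MODELS WITH UNEQUAL COVARIANCE OPERATORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We ask how well the ratio of two proportional functional linear regressions can be estimated when the fully observed predictor curves have different, unknown distributions in the two samples. Full-rank covariances make the ratio identifiable, but do not make it root-$n$ estimable. We find the minimax rate under bounded kurtosis, a slope norm bounded away from zero, and polynomial decay of the eigenvalues and slope coefficients in each sample. The rate is parametric exactly when the slope passes a smoothness threshold in both samples. Below the threshold, extra smoothness in one sample improves the minimax rate only if one knows which sample has it. Without that knowledge, a single estimator is rate optimal at every smoothness level, with no logarithmic loss. For normal errors, we express the information as a parallel sum of operators and determine when it vanishes. When it is positive, a closed-form estimator is efficient under a moment condition, without smoothness or overlap assumptions. We also construct three samples that permit root-n estimation of all their ratios, although each pair alone has zero information.

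*Key words and phrases:* Adaptive estimation, Cameron–Martin space, covariate shift, functional linear regression, minimax rate of convergence, parallel sum, semiparametric efficiency.

## 1. Introduction

Regression of a scalar on a random curve is a basic tool of functional data analysis. General accounts are given by Ramsay and Silverman (2005) and Hsing and Eubank (2015). For optimal rates, see Cai and Hall (2006), Hall and Horowitz (2007) and Cai and Yuan (2012).

To compare two such regressions, Xu, Zhang, and Liang (2019), building on Schick (1993), introduced the model

$$Y=\theta^{U}r(X)+\varepsilon,\qquad r(X)=a+\langle X,b\rangle. \tag{1.1}$$

Here $U\in\{0,1\}$ labels the sample, $\pi=P(U=1)\in(0,1)$, and $\theta>0$ is the parameter of interest. The curve $X$ and the slope $b$ belong to $L_2(\mathcal I)$ for a compact interval $\mathcal I$. The error is independent of $(U,X)$, with mean zero and variance $\sigma^2\in(0,\infty)$. The data are $n$ independent copies of $(Y,X,U)$. Assuming that $U$ and $X$ are independent and that $b$ is sufficiently smooth, those authors constructed a root-$n$ estimator of $\theta$ that is efficient for normal errors.

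Independence is natural for a baseline curve in a randomized trial. It need not hold for two populations, or for a curve recorded during treatment, such as the viral load in their application. It also matters. If $a=0$ and the curves are centered with covariances $K$ and $2K$, their population formula (2.7) returns $2\theta$.

What must the two predictor distributions have in common for $\theta$ to be estimated accurately? Requiring overlap would exclude very simple cases, since Gaussian laws with full-rank covariances $K$ and $2K$ are already mutually singular. Identifiability turns out to be insufficient. We show that what matters is a direction, not orthogonal to the regression coefficient, that both samples measure well.

We obtain four results. First, we impose the decay conditions of Hall and Horowitz (2007) in each sample, with eigenvalue exponent $\alpha_u$ and slope exponent $\beta_u$, and leave the two eigenbases unrelated. Under moment and nondegeneracy bounds, we find the minimax rate for $\theta$. It is parametric if and only if $\beta_u>(\alpha_u+1)/2$ for both $u$. Second, we find the rate when it is unknown which sample is the smoother one, and attain it without knowing any of the exponents. Third, for normal errors we characterize positive information, and attain the information bound under a moment condition. Even for independent $U$ and $X$, this removes the eigenvalue, spacing and smoothness conditions from the efficiency theorem of Xu, Zhang, and Liang (2019). Fourth, we show that a third sample can make two samples comparable at the root-$n$ rate without being comparable at that rate to either of them.

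Proportional slopes with unequal covariances also appear in the transfer learning method of Jiao, McKeague, and Chan (2025), whose results concern slope estimation and prediction. A prescribed linear functional of one slope has been studied by Cai and Hall (2006), Johannes and Schenk (2012) and Mostafaiy (2026). In our problem the functional must be chosen from the data to suit two unknown operators. Our efficient estimator adapts the lightly penalized balancing weights of Hirshberg, Maleki, and Zubizarreta (2019), who estimate a mean under overlap; see also Hirshberg and Wager (2021). To our knowledge, the rates for $\theta$ obtained here have not appeared before.

Section 2 gives the estimators and their rates. Section 3 treats efficiency, and Section 4 derives a test. Section 5 considers several samples, and Section 6 discusses limitations. The proofs follow in the Supplementary Materials.

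## 2. Identifiability and Estimation

### 2.1 Model Identifiability

Let $\mu_u$ and $K_u$ be the mean and covariance operator of $X$ given $U=u$. Write $\lambda_{u1}\ge\lambda_{u2}\ge\cdots$ for the eigenvalues of $K_u$ and $\phi_{uj}$ for its orthonormal eigenfunctions. We always assume that $E\|X\|^2<\infty$, that each $K_u$ is injective (of full rank), and that $(a,b)\ne0$.

An affine function of $X$ that vanishes almost surely in sample $u$ then has zero slope and intercept. Hence sample $u$ determines $\theta^u(a,b)$, and $(\theta,a,b)$ is identifiable.

### 2.2 Population Representation

The cross-covariance of $X$ and $Y$ in sample $u$ is $g_u=\theta^uK_ub$. For $\tau>0$, put $R_u=\tau(K_u+\tau)^{-1}$. Then

$$\theta=\frac{\langle w,(K_1+\tau)^{-1}g_1\rangle}{\langle (I-R_1)w,b\rangle} \tag{2.2}$$

for every $w$ that makes the denominator nonzero. The numerator can be estimated from sample 1 and the denominator from sample 0. Both errors will be controlled by $\langle w,(R_0+R_1)w\rangle$. We therefore minimize this quantity over functions that point roughly in the direction of $b$.

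### 2.3 Estimation

Suppose that $\theta$ is known to lie in $[C^{-1},C]$. Let $n_0,n_1$ be the sample sizes and $m=\lfloor\min(n_0,n_1)/4\rfloor$.

**Step 1.** In each sample, take $2m$ disjoint pairs of observations and divide their differences by $\sqrt2$. This removes the intercept and the mean, and gives data $(y,x)$ with $y=\theta^u\langle x,b\rangle+\epsilon$. From the first $m$ differences compute

$$\widehat K_u=m^{-1}\sum x\otimes x,\qquad \widehat g_u=m^{-1}\sum yx,\qquad \widehat R_u=\tau(\widehat K_u+\tau)^{-1}.$$

From the other $m$ differences of sample 0, compute the analogous $\widetilde K$ and $\widetilde g$, and set $\widetilde b=(\widetilde K+m^{-1/4})^{-1}\widetilde g$.

**Step 2.** Let $\widehat w$ attain

$$Q(\tau)=\min\big\{\langle w,(\widehat R_0+\widehat R_1)w\rangle:\ \|w-\widetilde b\|\le\|\widetilde b\|/4\big\}. \tag{2.3}$$

This is a strictly convex problem whose solution lies in the span of the observed curves.

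**Step 3.** For an integer $L\ge0$, form the iterated ridge estimator (Engl, Hanke, and Neubauer, 1996)

$$\widehat b=\sum_{l=0}^L\widehat R_0^{\,l}(\widehat K_0+\tau)^{-1}\widehat g_0 .$$

Let $\widehat\theta(\tau,L)$ be the point of $[C^{-1},C]$ nearest to

$$\frac{\langle\widehat w,(\widehat K_1+\tau)^{-1}\widehat g_1\rangle}{\langle(I-\widehat R_1)\widehat w,\widehat b\rangle}. \tag{2.4}$$

There is an automatic choice of $\tau$. If $\widetilde b\ne0$, then $Q$ is positive and nondecreasing, while $Q(\tau)/\tau$ is nonincreasing. Thus $Q$ is continuous, and

$$m\widehat\tau\,Q(\widehat\tau)=1 \tag{2.5}$$

has a unique solution. We set $\widehat\theta_{\rm ad}=\widehat\theta(\widehat\tau,0)$. Throughout, an estimator of $\theta$ that is undefined is given the value 1.

### 2.4 Asymptotic Properties

Fix $C\ge4$ and $\alpha_0,\alpha_1>1$. The following conditions are imposed for $u=0,1$.

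(A1) $C^{-1}\le\pi\le1-C^{-1}$, $C^{-1}\le\theta\le C$, $\|b\|\ge C^{-1}$ and $E\varepsilon^4\le C$. For all $h\in L_2(\mathcal I)$,
$$E(\langle X-\mu_u,h\rangle^4\mid U=u)\le C\langle h,K_uh\rangle^2 .$$

(A2) $C^{-1}j^{-\alpha_u}\le\lambda_{uj}\le Cj^{-\alpha_u}$ for all $j$.

(A3) $|\langle b,\phi_{uj}\rangle|\le Cj^{-\beta_u}$ for all $j$, where $\beta_u>1/2$.

The kurtosis condition is that of Cai and Yuan (2012), and holds for Gaussian curves. No eigenvalue spacing is required. The index

$$\nu_u=\frac{2\beta_u-1}{2\alpha_u}$$

measures the smoothness of $b$ relative to $K_u$. With $C,\alpha_0,\alpha_1$ fixed, let $\mathcal F(\nu_0,\nu_1)$ be the class of distributions satisfying (1.1) and (A1)–(A3). Put $\underline\nu=\min(\nu_0,\nu_1)$, $\overline\nu=\max(\nu_0,\nu_1)$ and

$$\psi_n(\nu_0,\nu_1)=\begin{cases}n^{-1},&\underline\nu>1/2,\\ n^{-1}\log n,&\underline\nu=1/2,\\ n^{-2(\nu_0+\nu_1)/(1+2\overline\nu)},&\underline\nu<1/2.\end{cases}$$

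The constants in $\lesssim$ and $\asymp$ may depend on $C$, $L$ and the exponents. Infima over $\bar\theta$ range over all estimators.

**Theorem 1.** *For all $\nu_0,\nu_1>0$,*

$$\inf_{\bar\theta}\sup_{F\in\mathcal F(\nu_0,\nu_1)}E_F(\bar\theta-\theta)^2\asymp\psi_n(\nu_0,\nu_1).$$

*If $\nu_0\ge\nu_1$, the rate is attained by $\widehat\theta(\tau,L)$ with $\tau=n^{-1/(1+2\nu_0)}$ and any fixed $L>\nu_0$. Otherwise it is attained by exchanging the samples and taking the reciprocal.*

**Remark 1.** No finite amount of smoothness in one sample restores the parametric rate when the other index is at most $1/2$. With common exponents and $\beta<(\alpha+1)/2$, the rate is $n^{-2(2\beta-1)/(\alpha+2\beta-1)}$. This is faster than the square of the Hall–Horowitz rate $n^{-(2\beta-1)/(\alpha+2\beta)}$. Thus bounding the error by a product of two slope errors would not give Theorem 1.

The estimator in Theorem 1 must be told which sample is smoother. The next result shows that this cannot be avoided.

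**Theorem 2.** *Let $\mathcal F^{\rm s}=\mathcal F(\nu_0,\nu_1)\cup\mathcal F(\nu_1,\nu_0)$. For all $\nu_0,\nu_1>0$,*

$$\sup_{F\in\mathcal F^{\rm s}}E_F(\widehat\theta_{\rm ad}-\theta)^2\asymp\inf_{\bar\theta}\sup_{F\in\mathcal F^{\rm s}}E_F(\bar\theta-\theta)^2\asymp\psi_n(\underline\nu,\underline\nu).$$

*In particular, $\widehat\theta_{\rm ad}$ is also rate optimal on $\mathcal F(\nu_0,\nu_1)$ itself whenever $\nu_0=\nu_1$ or $\underline\nu\ge1/2$.*

Both lower bounds hold even if the law of $(U,X,\varepsilon)$ is known.

**Remark 2.** Not knowing the order of the two indices can cost a power of $n$. For indices $1/4$ and $1$, the risk changes from $n^{-5/6}$ to $n^{-2/3}$. Once their order is unknown, not knowing their values costs nothing more. In contrast, adaptation costs a logarithmic factor for a function value (Lepskii, 1990) and for a quadratic functional at low smoothness (Efromovich and Low, 1996). The reason is that the predictors carry information about smoothness. If $b$ is smooth relative to both operators, then $Q(\tau)$ must be small, and $Q(\tau)$ is observable.

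## 3. Semiparametric Efficiency

We now fix one distribution and drop (A1)–(A3). Write $Z=(1,X)$ and $f=(a,b)$, as elements of $\mathbb H=\mathbb R\times L_2(\mathcal I)$. Let $A_u=E\{1(U=u)Z\otimes Z\}$, which is injective.

Let $e=e(U,X)$ be the residual of $Ur(X)$ after projection in $L_2(P)$ on the closure of $\{\theta^U\langle Z,h\rangle:h\in\mathbb H\}$. Then

$$J:=Ee^2=\inf_{h\in\mathbb H}\big\{\langle h,A_0h\rangle+\langle f-\theta h,A_1(f-\theta h)\rangle\big\}. \tag{3.6}$$

This is the quadratic form at $f$ of the parallel sum of $\theta^{-2}A_0$ and $A_1$ (Anderson and Duffin, 1969). Let $H_u$ be the range of $K_u^{1/2}$, that is, the Cameron–Martin space of $K_u$.

**Theorem 3.** *(i) $J>0$ if and only if there are $c\in\mathbb R$ and $w\in L_2(\mathcal I)$ such that*

$$w-c\mu_0\in H_0,\qquad w-c\mu_1\in H_1,\qquad ca+\langle w,b\rangle\ne0 .$$

*For centered curves and $a=0$, this says that $b$ is not orthogonal to $H_0\cap H_1$.*

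*(ii) For normal errors, the efficient score for $\theta$ is $e\varepsilon/\sigma^2$ and the information is $J/\sigma^2$.*

*(iii) Suppose that the errors are normal and $J=0$. Hold the law of $(U,X,\varepsilon)$ fixed. For every neighborhood $V$ of $(\theta,f)$ and every $M>0$,*

$$\liminf_{n\to\infty}\ \inf_{\bar\theta}\sup_{(\theta',f')\in V}P_{\theta',f'}\big(\sqrt n\,|\bar\theta-\theta'|\ge M\big)\ge\tfrac12 .$$

Part (i) is the statistical form of the range identity for parallel sums in Fillmore and Williams (1971); we give a direct proof. It shows that the covariances $K$ and $2K$ cause no loss of the root-$n$ information rate. On the other hand, it goes back to von Neumann that unitarily equivalent dense operator ranges can meet only at zero (see the same paper). Here is a concrete case.

**Example 1.** On $[0,1]$, let the curves in sample 0 be Brownian motions. Let those in sample 1 be centered Gaussian with the same eigenvalues, and with the Haar functions, in their usual order, as eigenfunctions. Then $H_0\cap H_1=\{0\}$. If $a=0$, the information is zero for every slope $b$.

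We next construct an efficient estimator. It uses no sample splitting. Define pilot estimators by

$$\widetilde f_u=(\widehat A_u+n^{-1/4})^{-1}\frac1n\sum_{i:U_i=u}Y_iZ_i,\qquad \widetilde f=\widetilde f_0,\qquad \widetilde\theta=\frac{\|\widetilde f_1\|}{\|\widetilde f_0\|},$$

where $\widehat A_u=n^{-1}\sum_{i:U_i=u}Z_i\otimes Z_i$. Let $\widehat h$ minimize

$$\sum_{i=1}^n\big\{U_i\langle Z_i,\widetilde f\rangle-\widetilde\theta^{\,U_i}\langle Z_i,h\rangle\big\}^2+\|h\|^2, \tag{3.7}$$

and let $\widehat e_i$ be the expression in braces at $h=\widehat h$. Set

$$\widehat\theta^*=-\widetilde\theta\,\frac{\sum_iU_i\widehat e_iY_i}{\sum_i(1-U_i)\widehat e_iY_i}. \tag{3.8}$$

**Theorem 4.** *If $J>0$ and $E(e^2\|X\|^2)<\infty$, then*

$$\sqrt n(\widehat\theta^*-\theta)=\frac1{J\sqrt n}\sum_{i=1}^ne(U_i,X_i)\varepsilon_i+o_p(1)\xrightarrow{d}N(0,\sigma^2/J).$$

*Moreover, $\widehat J=n^{-1}\sum_i\widehat e_i^{\,2}$ and $\widehat\sigma^2=n^{-1}\sum_i(Y_i-\widetilde\theta^{\,U_i}\langle Z_i,\widetilde f\rangle)^2$ are consistent. For normal errors, $\widehat\theta^*$ is semiparametrically efficient.*

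**Remark 3.** The moment condition holds if $\|X\|$ is bounded. It also holds under the kurtosis condition in (A1), because within each sample $e$ is an $L_2$ limit of affine functions and so has a finite fourth moment. If $U$ and $X$ are independent, then

$$e=\frac{U(1-\pi)-(1-U)\pi\theta}{1-\pi+\pi\theta^2}\,r(X),\qquad J=\frac{\pi(1-\pi)Er^2(X)}{1-\pi+\pi\theta^2}>0 .$$

In that case $E\|X\|^4<\infty$ suffices, and the bound of Xu, Zhang, and Liang (2019) is attained for every square-integrable slope with $(a,b)\neq0$.

## 4. Hypothesis Testing

To test $\theta=\vartheta$, we use

$$T_n=(n\widehat J)^{1/2}(\widehat\theta^*-\vartheta)/\widehat\sigma .$$

Under the null hypothesis and the conditions of Theorem 4, $T_n$ is asymptotically standard normal. For normal errors, Le Cam's third lemma gives the limit $N(t\sqrt J/\sigma,1)$ along the alternatives $(\vartheta+tn^{-1/2},f+hn^{-1/2})$, for each fixed $t$ and $h$. Taking $\vartheta=1$ tests whether the two regressions coincide, and the test applies even when the predictor laws are mutually singular.

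## 5. Extension to Several Samples

Let $U$ take each of the values $0,\ldots,k$ with positive probability, and let

$$Y=\theta_Ur(X)+\varepsilon,\qquad\theta_0=1,\quad\theta_u>0 .$$

The assumptions on the error and those of Section 2.1 remain in force. For $1\le l\le k$, let $e_l$ be the residual of $1(U=l)r(X)$ after projection on the closure of $\{\theta_U\langle Z,h\rangle\}$. Put $\mathbf e=(e_1,\ldots,e_k)^{\mathsf T}$ and $\mathbf J=E\mathbf e\mathbf e^{\mathsf T}$.

Define $\widetilde\theta_u=\|\widetilde f_u\|/\|\widetilde f_0\|$. Obtain $\widehat h_l$ and $\widehat e_{li}$ from (3.7), replacing the factor $U_i$ by $1(U_i=l)$ and $\widetilde\theta^{\,U_i}$ by $\widetilde\theta_{U_i}$. Let $\widehat{\boldsymbol\theta}^*$ solve

$$\sum_{i=1}^n\widehat e_{li}Y_i\,\widetilde\theta_{U_i}/\vartheta_{U_i}=0,\qquad l=1,\ldots,k, \tag{5.9}$$

with $\vartheta_0=1$. These equations are linear in the $1/\vartheta_u$, and give (3.8) when $k=1$.

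**Theorem 5.** *If $\mathbf J$ is nonsingular and $E(\|\mathbf e\|^2\|X\|^2)<\infty$, then*

$$\sqrt n(\widehat{\boldsymbol\theta}^*-\boldsymbol\theta)=\mathbf J^{-1}n^{-1/2}\sum_{i=1}^n\mathbf e(U_i,X_i)\varepsilon_i+o_p(1)\xrightarrow dN(0,\sigma^2\mathbf J^{-1}).$$

*For normal errors, the estimator is semiparametrically efficient.*

One might expect nonsingularity to require a chain of pairwise comparisons with positive information. It does not.

**Proposition 1.** *Let $k=2$ and $a=0$, and let the curves be centered Gaussian in each sample. Suppose that $H_0\cap H_1=\{0\}$, as in Example 1, and that*

$$K_2=(K_0^{1/2}+K_1^{1/2})^2 .$$

*For every $b\ne0$, each pair of samples taken alone has $J=0$. Nevertheless, the three samples satisfy the conditions of Theorem 5.*

## 6. Discussions

Under unequal covariances, the accuracy of the comparison is governed by the directions that the samples measure jointly. A suitable direction in both Cameron–Martin spaces gives positive information. Directions that are only approximately shared give the slower rates of Theorems 1 and 2.

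The results have several limits. The curves are fully observed. The estimators of Section 2 use a known interval for $\theta$, and Theorems 4 and 5 are pointwise in the underlying distribution. The minimax lower bounds use eigenbases that depend on $n$, although Example 1 shows that root-$n$ estimation also fails for one fixed pair of predictor laws. We have not treated confidence intervals when $J=0$, or adaptation to $\overline\nu$ when the smoother sample is known.

## Supplementary Materials

### S1. Preliminary Lemmas

In Sections S1 and S2, (A1)–(A3) hold and $n$ is large. By Chebyshev's inequality, $m\asymp n$ outside an event of probability $O(n^{-1})$ determined by the labels. Since the estimators are bounded, we may condition on the labels and assume $m\asymp n$.

The differences in Step 1 are then independent. They are centered, have covariance $K_u$, and inherit the moment bounds in (A1). Also $\|b\|\asymp1$ and $E\|x\|^4\lesssim(\operatorname{tr}K_u)^2\lesssim1$. For nonrandom $v$, the Cauchy–Schwarz inequality gives

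$$E\|(\widehat K_u-K_u)v\|^2\le m^{-1}E(\langle x,v\rangle^2\|x\|^2)\lesssim\langle v,K_uv\rangle/n. \tag{S.1}$$

For $0<\tau\le1$, let $\omega_\nu(\tau)$ equal $1$, $1+\log(1/\tau)$ or $\tau^{2\nu-1}$ according as $\nu>1/2$, $\nu=1/2$ or $\nu<1/2$. Splitting the sum at $j=\tau^{-1/\alpha_u}$ gives

$$\sum_j\frac{j^{-2\beta_u}}{j^{-\alpha_u}+\tau}\asymp\omega_{\nu_u}(\tau). \tag{S.2}$$

Define

$$q(\tau)=\sum_{u=0}^1\langle b,(K_u+\tau)^{-1}b\rangle,\qquad B(\tau)=\langle b,(\widehat R_0+\widehat R_1)b\rangle .$$

By (S.2) and the same splitting,

$$q(\tau)\lesssim\omega_{\underline\nu}(\tau),\qquad\|R_0^Lb\|^2\lesssim\tau^{2\nu_0}\quad(L>\nu_0). \tag{S.3}$$

In particular, $\tau q(\tau)\to0$ uniformly over the class as $\tau\to0$. Note also that $1\lesssim q(\tau)\lesssim1/\tau$ and $B(\tau)\le2\|b\|^2$. The function $B$ is nondecreasing and $B(\tau)/\tau$ is nonincreasing on $(0,\infty)$.

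**Lemma 1.** *The event $\Omega=\{\|\widetilde b-b\|\le\|b\|/5\}$ has probability $1-O(n^{-1})$.*

*Proof.* Put $\rho=m^{-1/4}$ and $\xi=\widetilde g-\widetilde Kb$. For any $v$, write $b=(b-K_0v)+\widetilde Kv+(K_0-\widetilde K)v$ in the bias term $\rho(\widetilde K+\rho)^{-1}b$. This gives

$$\|\widetilde b-b\|\le\|b-K_0v\|+\rho\|v\|+\|(\widetilde K-K_0)v\|+\|\xi\|/\rho. \tag{S.4}$$

Take $v=(K_0+\tau_0)^{-1}b$. The squared first term is at most $\tau_0q(\tau_0)$, so a small constant $\tau_0$ makes that term at most $\|b\|/20$. The second term tends to zero. By (S.1), the third exceeds $\|b\|/20$ with probability $O(n^{-1})$. So does the fourth, since $E\|\xi\|^4\lesssim m^{-2}$ and $\rho^{-4}=m$. ∎

**Lemma 2.** *Fix $\tau\in(0,1]$ and write $q=q(\tau)$. There are an event $\Omega_\tau$ of probability $1-O(n^{-1})$ and a variable $T\ge0$, both determined by the curves, such that $ET\lesssim q/n$ and*

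$$B(\tau)\le4\tau q+2T\quad\text{on }\Omega_\tau .$$

*If $L>\nu_0$, then also $E\|\widehat R_0^Lb\|^2\lesssim\tau^{2\nu_0}+(n\tau)^{-1}$.*

*Proof.* Let $v_u=(K_u+\tau)^{-1}b$, and put

$$S=\sum_u\langle v_u,(\widehat K_u+\tau)v_u\rangle,\qquad T=\sum_u\|(\widehat K_u-K_u)v_u\|^2 .$$

Applying $\widehat R_u^{1/2}$ to $b=(\widehat K_u+\tau)v_u+(K_u-\widehat K_u)v_u$ gives $B\le2\tau S+2T$. We have $ES=q$ and $\operatorname{Var}S\lesssim q^2/n$, so we can take $\Omega_\tau=\{S\le2q\}$. The bound on $ET$ follows from (S.1).

Next, $\widehat R_0-R_0=\widehat R_0(K_0-\widehat K_0)(K_0+\tau)^{-1}$. Telescoping gives

$$\|\widehat R_0^Lb\|\le\|R_0^Lb\|+\sum_{l=0}^{L-1}\|(K_0-\widehat K_0)R_0^lv_0\| .$$

Now use (S.1), (S.3) and $q\lesssim1/\tau$. ∎

Let $\mathcal G$ be generated by all the curves and $\widetilde b$. The errors in $\widehat g_0$ and $\widehat g_1$ are independent of $\mathcal G$.

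**Lemma 3.** *Let $\tau>0$ be $\mathcal G$-measurable, and write $Q=Q(\tau)$ and $B=B(\tau)$. On $\Omega$, we have $Q\le B$ and*

$$E[\{\widehat\theta(\tau,L)-\theta\}^2\mid\mathcal G]\lesssim Q\|\widehat R_0^{L+1/2}b\|^2+\frac Q{m\tau}+1(QB>\|b\|^4/16).$$

*Proof.* On $\Omega$, the function $b$ is feasible in (2.3), so $Q\le B$. Every feasible $w$ satisfies $\|w-b\|\le\|b\|/2$, and hence $\langle w,b\rangle\ge\|b\|^2/2$. Therefore $z=(I-\widehat R_1)\widehat w$ satisfies

$$\langle z,b\rangle\ge\|b\|^2/2-\sqrt{QB},\qquad\|\widehat R_0^{1/2}z\|\le\|\widehat R_0^{1/2}\widehat w\|+\|\widehat R_1^{1/2}\widehat w\|\le\sqrt{2Q}.$$

Write the numerator of (2.4) as $\theta\langle z,b\rangle+\eta_1$ and its denominator as $\langle z,b\rangle+\eta_0$. Given $\mathcal G$, the vector $\widehat g_u$ has mean $\theta^u\widehat K_ub$ and covariance $\sigma^2\widehat K_u/m$. Hence $\eta_1$ has conditional mean zero, and $\widehat b$ has conditional mean $(I-\widehat R_0^{L+1})b$. It follows that

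$$E(\eta_1^2\mid\mathcal G)\le\frac{\sigma^2Q}{m\tau},\qquad E(\eta_0^2\mid\mathcal G)\le2Q\Big\{\|\widehat R_0^{L+1/2}b\|^2+\frac{(L+1)^2\sigma^2}{m\tau}\Big\}.$$

Suppose that $QB\le\|b\|^4/16$, so that $\langle z,b\rangle\ge\|b\|^2/4$. If $|\eta_0|\le\|b\|^2/8$, the error is at most $8|\eta_1-\theta\eta_0|/\|b\|^2$. Otherwise it is at most $C\lesssim|\eta_0|$. When $QB>\|b\|^4/16$, we bound the error by $C$. ∎

### S2. Upper Bounds in Theorems 1 and 2

*Theorem 1.* Exchanging the samples replaces $(\theta,b)$ by $(1/\theta,\theta b)$ and changes only constants. We may thus assume $\nu_0\ge\nu_1$.

For $\tau=n^{-1/(1+2\nu_0)}$, we have $\tau^{2\nu_0}=(n\tau)^{-1}\le1$ and $\tau q\to0$. On $\Omega\cap\Omega_\tau$, the indicator in Lemma 3 is at most $1(T>\|b\|^2/16)$ for large $n$. Using $Q\le4\tau q+2T$ and Lemmas 1–3,

$$E(\widehat\theta-\theta)^2\lesssim\tau q\Big(E\|\widehat R_0^Lb\|^2+\frac1{n\tau}\Big)+ET+\frac1n\lesssim\frac qn .$$

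Finally, $q/n\lesssim\omega_{\nu_1}(\tau)/n\asymp\psi_n(\nu_0,\nu_1)$.

*Theorem 2.* The root $\widehat\tau$ is $\mathcal G$-measurable. At that root, on $\Omega$, we have $Q/(m\widehat\tau)=Q^2\le QB$. Lemma 3 with $L=0$ therefore bounds the conditional risk by a constant times $Q(\widehat\tau)B(\widehat\tau)$.

Fix any $\tau\in[1/n,1]$. If $\widehat\tau\ge\tau$, this product equals $B(\widehat\tau)/(m\widehat\tau)$, which is at most $B(\tau)/(m\tau)$. If $\widehat\tau<\tau$, it is at most $B(\tau)^2$. Since $B$ is bounded, Lemma 2 gives $B(\tau)^2\lesssim(\tau q)^2+T$ on $\Omega_\tau$. Consequently,

$$E(\widehat\theta_{\rm ad}-\theta)^2\lesssim\inf_{1/n\le\tau\le1}\Big\{\frac{q(\tau)}n+\tau^2q(\tau)^2\Big\}.$$

Take $\tau=n^{-1/(1+2\underline\nu)}$ if $\underline\nu<1/2$, and $\tau=1/n$ otherwise. By (S.3), the risk is $O\{\psi_n(\underline\nu,\underline\nu)\}$ on both parts of $\mathcal F^{\rm s}$. ∎

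### S3. Lower Bounds in Theorems 1 and 2

We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2). If two laws of the data have Kullback–Leibler divergence at most $1/2$, then every estimator has mean squared error at least $(\theta-\theta')^2/16$ under one of them.

Take $\pi=1/2$, $a=0$, standard normal errors, and centered Gaussian curves with $\lambda_{uj}=j^{-\alpha_u}$. If two hypotheses have the same predictor laws and their slopes in sample $u$ differ by $d_u$, the divergence is

$$\frac n4\big(\langle d_0,K_0d_0\rangle+\langle d_1,K_1d_1\rangle\big). \tag{S.5}$$

For $\tau\le1$, put

$$N_u=\lceil\tau^{-1/\alpha_u}\rceil,\qquad\chi_u=N_u^{-1/2}\sum_{N_u<j\le2N_u}\phi_{uj}.$$

For each fixed $\nu>0$ and all $j$,

$$\langle\chi_u,K_u\chi_u\rangle\le\tau,\qquad|\langle\tau^\nu\chi_u,\phi_{uj}\rangle|\lesssim j^{-\alpha_u\nu-1/2}. \tag{S.6}$$

By applying a unitary map to the eigenbasis, we can make $(\phi_{u1},\chi_u)$ any prescribed orthonormal pair. Below, $\delta\in(0,1)$ is a small constant.

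*Theorem 1.* Suppose that $\nu_0\ge\nu_1$, and let $\tau=n^{-1/(1+2\nu_0)}$. Fix the basis $\{\phi_{1j}\}$, and let $b$ be the unit vector proportional to $\sum_jj^{-\beta_1}\phi_{1j}$. Put

$$q_1=\langle b,(K_1+\tau)^{-1}b\rangle,\qquad h=\delta(nq_1)^{-1/2}(K_1+\tau)^{-1}b .$$

By (S.2), $q_1\asymp\omega_{\nu_1}(\tau)$. Also

$$\langle h,K_1h\rangle+\tau\|h\|^2=\delta^2/n,$$

so $\|h\|\le\delta\tau^{\nu_0}$. We compare $(1,b)$ with $(\theta',b')$, where

$$\theta'=1+\langle b,h\rangle=1+\delta\sqrt{q_1/n}\in[1,2],\qquad b'=(b+h)/\theta' .$$

The difference $d=b'-b=(h-\langle b,h\rangle b)/\theta'$ is orthogonal to $b$, and $\|d\|\le\|h\|$. Choose the basis of sample 0 so that $\phi_{01}=b$ and $d=\|d\|\chi_0$.

We check (A3). In sample 0, (S.6) bounds the coefficients of $d$ by a constant times $\delta j^{-\beta_0}$. In sample 1,

$$|\langle h,\phi_{1j}\rangle|\le\delta(nq_1\tau^2)^{-1/2}j^{-\beta_1}\lesssim\delta j^{-\beta_1},$$

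because $q_1\gtrsim\tau^{2\nu_1-1}$ and hence $nq_1\tau^2\gtrsim\tau^{2(\nu_1-\nu_0)}\ge1$. For small $\delta$, both slopes satisfy (A3) with constant 2, and both have norm at least 1. Thus both hypotheses lie in $\mathcal F(\nu_0,\nu_1)$. After exchanging the samples, the constant in (A3) is at most 4, so the construction also covers $\nu_1>\nu_0$.

In (S.5) we have $d_0=d$ and $d_1=h$, so the divergence is at most $\delta^2/4$. The squared separation is $\delta^2q_1/n\asymp\psi_n(\nu_0,\nu_1)$.

*Theorem 2.* If $\underline\nu\ge1/2$, the bound follows from Theorem 1. Let $\nu=\underline\nu<1/2$ and $\tau=n^{-1/(1+2\nu)}$. Define the acute angle $t$ by $\tan t=\delta\tau^\nu$. Choose the bases so that

$$\phi_{11}=\cos t\,\phi_{01}+\sin t\,\chi_0,\qquad\chi_1=\sin t\,\phi_{01}-\cos t\,\chi_0 .$$

Then $\phi_{01}=\cos t\,\phi_{11}+\sin t\,\chi_1$. Compare

$$(\theta,b)=(1/\cos t,\ \phi_{01})\quad\text{with}\quad(\theta',b')=(\cos t,\ \phi_{11}/\cos t).$$

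For small $\delta$, (S.6) puts the first hypothesis in $\mathcal F(\overline\nu,\nu)$ and the second in $\mathcal F(\nu,\overline\nu)$. The slopes differ by $b'-b=\tan t\,\chi_0$ in sample 0 and by $\theta'b'-\theta b=-\tan t\,\chi_1$ in sample 1. The divergence is thus at most $n\tau\tan^2t/2=\delta^2/2$. Finally,

$$(\theta-\theta')^2=\sin^2t\,\tan^2t\asymp\tau^{4\nu}=\psi_n(\nu,\nu).\qquad∎$$

### S4. Proofs of Theorem 3, Example 1 and Proposition 1

*Theorem 3(i).* Consider the map $\Lambda g=E\{g(X)(X-\mu_u)\mid U=u\}$ on square-integrable functions. It annihilates constants and satisfies $\Lambda\Lambda^*=K_u$. By polar decomposition, its range is $H_u$. Hence the vectors $E\{1(U=u)g(X)Z\}$ form the space

$$\mathcal H_u=\{(c,w):w-c\mu_u\in H_u\}.$$

Suppose that $J>0$. Since $E(\theta^UeZ)=0$, the vector

$$v=E(UeZ)=-\theta^{-1}E\{(1-U)eZ\}$$

lies in $\mathcal H_0\cap\mathcal H_1$, and $\langle v,f\rangle=E(eUr)=J\ne0$.

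Conversely, suppose that $v=E(U\gamma_1Z)=E\{(1-U)\gamma_0Z\}$ for square-integrable $\gamma_0,\gamma_1$, and that $\langle v,f\rangle\ne0$. Then $\gamma=U\gamma_1-\theta(1-U)\gamma_0$ is orthogonal to every $\theta^U\langle Z,h\rangle$. Thus $E(\gamma e)=E(\gamma Ur)=\langle v,f\rangle\ne0$, and $J>0$.

*Theorem 3(ii).* The score for $\theta$ is $Ur(X)\varepsilon/\sigma^2$, and the scores for $f$ are $\theta^U\langle Z,h\rangle\varepsilon/\sigma^2$. The other nuisance scores are functions of $(U,X)$ and multiples of $\varepsilon^2-\sigma^2$. These are orthogonal to every $g(U,X)\varepsilon$. Projection therefore leaves $e\varepsilon/\sigma^2$. With several samples, the same argument gives the efficient score $\mathbf e\varepsilon/\sigma^2$.

*Theorem 3(iii).* Fix $h$, put $\delta_n=2M/\sqrt n$, and compare $(\theta,f)$ with $(\theta+\delta_n,f-\delta_nh)$. The latter lies in $V$ for large $n$. The regression functions differ by

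$$\delta_n(Ur-\theta^U\langle Z,h\rangle)-\delta_n^2U\langle Z,h\rangle .$$

Hence the divergence tends to $2M^2\sigma^{-2}E(Ur-\theta^U\langle Z,h\rangle)^2$. When $J=0$, the choice of $h$ makes this arbitrarily small. By Pinsker's inequality, the same is true of the total variation distance. The two error probabilities sum to at least one minus that distance. ∎

*Example 1.* The space $H_0$ consists of the absolutely continuous $w$ with $w(0)=0$ and $w'\in L_2$. Let $h_{lj}$ be the Haar function on the $j$th dyadic interval of length $2^{-l}$. The eigenvalues at that level are of order $4^{-l}$, so $w\in H_1$ implies

$$\sum_l4^l\sum_j\langle w,h_{lj}\rangle^2<\infty. \tag{S.7}$$

Let $M_lg$ be the step function equal, on each such interval, to the average of $g$ weighted by distance to the nearer endpoint. The operators $M_l$ are uniformly bounded on $L_2$, and $M_lg\to g$ for continuous $g$. Hence $M_lg\to g$ for all $g\in L_2$. For $w\in H_0$, integration by parts gives

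$$4^l\sum_j\langle w,h_{lj}\rangle^2=\|M_lw'\|^2/16\longrightarrow\|w'\|^2/16 .$$

Thus (S.7) forces $w'=0$, and so $w=0$. ∎

*Proposition 1.* Put $S_u=K_u^{1/2}$. Then $S_2=S_0+S_1$ is injective and Hilbert–Schmidt. If $S_2x=S_0y$, then $S_1x=S_0(y-x)$ lies in $H_0\cap H_1$, so $x=0$. Hence $H_0\cap H_2=\{0\}$, and likewise $H_1\cap H_2=\{0\}$. Theorem 3(i) gives $J=0$ for each pair.

For $t\in\mathbb R^2$, put $s_0=0$ and $s_u=t_u/\theta_u$. Since the curves are centered and $a=0$,

$$t^{\mathsf T}\mathbf Jt=\inf_{h\in L_2(\mathcal I)}\sum_{u=0}^2P(U=u)\,\theta_u^2\,\|S_u(s_ub-h)\|^2 .$$

If this vanishes, there are $h_j$ with $S_u(s_ub-h_j)\to0$ for all three $u$. Adding the first two relations and subtracting the third eliminates $h_j$, and gives

$$s_2S_0b=(s_1-s_2)S_1b .$$

Both sides lie in $H_0\cap H_1$ and so vanish. Since $b\ne0$, we get $s_1=s_2=0$. Thus $\mathbf J$ is nonsingular. The moment condition holds for Gaussian curves, as in Remark 3. ∎

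### S5. Proofs of Theorems 4 and 5

We treat general $k$. Write $D_u=1(U=u)$, $A=\sum_uA_u$ and $\widehat A=\sum_u\widehat A_u$. Let $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ denote the empirical $L_2$ norm and inner product.

*Step 1: the pilots.* The law of large numbers gives $\widehat A_u\to A_u$ in Hilbert–Schmidt norm. Apply the argument of (S.4) to $\widetilde f_u$, with $A_u$ and $\theta_uf$ in place of $K_0$ and $b$. The last three terms are $o_p(1)$ for fixed $v$, since the noise average is $O_p(n^{-1/2})$. The first can be made arbitrarily small because $A_u$ has dense range. Thus $\widetilde f$, $\widetilde\theta_u$ and $\widehat\sigma^2$ are consistent.

*Step 2: the weights.* Fix $l$ and suppress it in $e$, $\widehat e$ and $\widehat h$. We show that

$$\|\widehat e-e\|_n^2+\|\widehat h\|^2/n=o_p(1). \tag{S.8}$$

Compare the minimized criterion with its value at a fixed $h$, apply the law of large numbers, and then take the infimum over $h$. This gives

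$$\|\widehat e\|_n^2+\|\widehat h\|^2/n\le\mathbf J_{ll}+o_p(1). \tag{S.9}$$

Hence $\gamma_n=\widehat h/\sqrt n$ is bounded in probability, and so is $\|\langle Z,\widehat h\rangle\|_n$. It follows that $\langle\gamma_n,\widehat A\gamma_n\rangle=O_p(n^{-1})$, and then that $\langle\gamma_n,A\gamma_n\rangle=o_p(1)$. Let $\Pi_p$ project on the first $p$ eigenvectors of $A$. Since $A$ is injective, $\Pi_p\gamma_n=o_p(1)$ for each fixed $p$.

The vector $\zeta_n=n^{-1/2}\sum_i\theta_{U_i}e_iZ_i$ is centered. By the moment condition, $E\|\zeta_n\|^2$ is finite and does not depend on $n$, and

$$E\|(I-\Pi_p)\zeta_n\|^2=E\|(I-\Pi_p)\theta_UeZ\|^2\longrightarrow0\qquad(p\to\infty).$$

Splitting the inner product with $\Pi_p$ shows that $\langle\gamma_n,\zeta_n\rangle=o_p(1)$.

Put $e_i^\dagger=e_i\theta_{U_i}/\widetilde\theta_{U_i}$. Then $\|e^\dagger-e\|_n=o_p(1)$ and $\|e^\dagger\|_n^2=\mathbf J_{ll}+o_p(1)$. Moreover,

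$$\langle\widehat e,e^\dagger\rangle_n=\big\langle D_l\langle Z,\widetilde f\rangle,e^\dagger\big\rangle_n-\langle\gamma_n,\zeta_n\rangle=\mathbf J_{ll}+o_p(1).$$

Expanding $\|\widehat e-e^\dagger\|_n^2$ and using (S.9) proves (S.8). In particular, $\widehat J$ is consistent. Only consistency of the pilots was used, so (S.8) also holds for the residuals $\bar e_i$ computed with the true $(\boldsymbol\theta,f)$.

*Step 3: the noise.* We show that, for each $u$,

$$n^{-1/2}\sum_iD_{ui}(\widehat e_i-e_i)\varepsilon_i=o_p(1). \tag{S.10}$$

Let $G=(\langle Z_i,Z_j\rangle)_{i,j}$ and $P_u=\operatorname{diag}(D_{ui})$. For $s\in\mathbb R^k$ and $s_0=0$, put

$$\Delta_s=\operatorname{diag}\{\exp(s_{U_i})\},\qquad W_s=(I+\Delta_sG\Delta_s)^{-1}.$$

Let $\widetilde s=\log\widetilde{\boldsymbol\theta}$ and $s^*=\log\boldsymbol\theta$. The ridge residual vector is $W_{\widetilde s}(D_{li}\langle Z_i,\widetilde f\rangle)_i$. Therefore

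$$n^{-1/2}\sum_iD_{ui}\widehat e_i\varepsilon_i=\langle\Phi(\widetilde s),\widetilde f\rangle,\qquad\Phi(s)=n^{-1/2}\sum_i(W_sP_u\boldsymbol\varepsilon)_iD_{li}Z_i .$$

We have $0\preceq W_s\preceq I$ and

$$\partial W_s/\partial s_v=-W_sP_v(I-W_s)-(I-W_s)P_vW_s .$$

Thus all derivatives of $W_s$ of order at most $k+1$ have operator norm bounded by a constant $c_k$. For any such derivative $\partial$, including that of order zero,

$$E\{\|\partial\Phi(s)\|^2\mid(U_i,X_i)_{i\le n}\}\le c_k^2\sigma^2\operatorname{tr}\widehat A=O_p(1).$$

On a unit cube, the supremum norm of a smooth function is at most the sum of the $L_1$ norms of its derivatives of order at most one in each coordinate. This follows from the fundamental theorem of calculus, applied one coordinate at a time. Applied to the first derivatives of $\Phi$, it shows that $\Phi$ has Lipschitz constant $O_p(1)$ on the unit cube centered at $s^*$. Since also $\Phi(s^*)=O_p(1)$,

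$$\langle\Phi(\widetilde s),\widetilde f\rangle=\langle\Phi(s^*),f\rangle+o_p(1)=n^{-1/2}\sum_iD_{ui}\bar e_i\varepsilon_i+o_p(1).$$

The $\bar e_i$ depend only on the labels and curves, and $\|\bar e-e\|_n=o_p(1)$. The conditional Chebyshev inequality now gives (S.10).

*Step 4: the expansion.* The normal equation of the ridge problem is $\sum_i\widetilde\theta_{U_i}\widehat e_{li}Z_i=\widehat h_l$. At $\boldsymbol\vartheta=\boldsymbol\theta$, the left side of (5.9), divided by $n$, therefore equals

$$\frac{\langle\widehat h_l,f\rangle}n+\frac1n\sum_i\frac{\widetilde\theta_{U_i}}{\theta_{U_i}}\widehat e_{li}\varepsilon_i=\frac1n\sum_ie_{li}\varepsilon_i+o_p(n^{-1/2}),$$

by (S.8) and (S.10). For $u\ge1$, the coefficient of $1/\vartheta_u$ in the normalized equation is

$$M_{lu}=n^{-1}\widetilde\theta_u\sum_iD_{ui}\widehat e_{li}Y_i\xrightarrow p\theta_u^2\mathbf J_{lu}.$$

The limit matrix is nonsingular, so the linear system has a unique solution with probability tending to one. That solution satisfies

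$$\sum_{u=1}^kM_{lu}\big(1/\theta_u-1/\widehat\theta_u^*\big)=n^{-1}\sum_ie_{li}\varepsilon_i+o_p(n^{-1/2}).$$

The delta method and the central limit theorem give the stated expansion and limit. For normal errors, Section S4 shows that $\mathbf J^{-1}\mathbf e\varepsilon$ is the efficient influence function. An estimator that is asymptotically linear with this influence function is regular and efficient (Bickel et al., 1998). ∎
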